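# The Single-Neuron Barrier Costs Exponential Size: Separating Convex Relaxations of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-neuron convex relaxations cannot analyze any ReLU network for $\max(x,y)$ exactly, while multi-neuron relaxations can. This obstruction disappears as soon as a small error is tolerated, so it does not tell us whether certified *classifiers* lose anything to the single-neuron barrier. We show that they do. For an explicit pair of Gaussian classes in $\mathbb R^d$, we prove that: (i) a network of polynomial size with one hidden layer is certified on almost all inputs at $\ell_\infty$-radius $d^{-0.21}$ by groups of 12 neurons, and at constant radius by groups of $O(\log^2 d)$ neurons; (ii) at these radii, every network of fixed depth $L$ needs size or weights $\exp(d^{\Omega(1/L)})$ to reach 51% certified accuracy under the optimal single-neuron relaxation; and (iii) the single-neuron threshold for this task is $d^{-1/4+o(1)}$. The lower bound follows from a structure theorem: all decisions certified by a single-neuron relaxation are also made by a function whose Hessian has small entrywise $\ell_1$-norm. We also settle the open univariate cases of exact expressivity.

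**Table 1.** Expressivity of convex relaxations. The last column gives the radius that can be certified above chance on our task, for networks with polynomial size and weights and depth $o(\log d/\log\log d)$. New results are bold.

| Relaxation | Precise for all univariate CPWL functions | Certifiable radius |
|---|---|---|
| IBP | no | $\boldsymbol{\le d^{-1/4+o(1)}}$ |
| DeepPoly-0, DeepPoly-1 | **yes** | $\boldsymbol{\le d^{-1/4+o(1)}}$ |
| Triangle ($\Delta$) | **yes** | $\boldsymbol{= d^{-1/4+o(1)}}$ |
| 12 neurons | **yes** | $\boldsymbol{\ge d^{-0.21}}$ |
| $k$ neurons, $k$ a large constant | **yes** | $\boldsymbol{\ge d^{-O(1/\sqrt k)}}$ |
| $O(\log^2 d)$ neurons | **yes** | $\boldsymbol{\ge 1/48}$ |

## 1 Introduction

Most scalable methods for certifying a neural network, and for training it to be certifiable, relax one neuron at a time (Wong & Kolter, 2018; Gowal et al., 2018; Zhang et al., 2018; Singh et al., 2019b). The most precise of them is the triangle relaxation $\Delta$ (Salman et al., 2019). Baader et al. (2024) showed that no network encoding $\max(x,y)$ has an exact $\Delta$-analysis, and Mao et al. (2026) showed that multi-neuron relaxations overcome this.

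A classifier, however, needs neither exact bounds nor a prescribed function. With any positive tolerance, even interval bound propagation (IBP) is universal (Baader et al., 2020). It thus remained possible that a moderately larger network always makes up for the weaker relaxation:

*Can multi-neuron relaxations certify a task that no network of comparable size solves under single-neuron relaxations?*

**This Work: The Cost of the Single-Neuron Barrier.** We answer this question affirmatively for networks of bounded depth. The competing network may compute any function, use any skip connections, and fail on 49% of the data.

**Key Results on Univariate Functions**

- DeepPoly and $\Delta$ precisely express *every* univariate continuous piecewise linear (CPWL) function (Theorem 1). This resolves the three open entries in Table 1 of Baader et al. (2024).

**Key Results on Multivariate Functions**

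- The decisions that $\Delta$ certifies at radius $r$ are reproduced by a function $F:\mathbb R^d\to[0,1]$ with $\sum_{i,j}|\partial_i\partial_jF|\le K^2/r^2$. At fixed depth, $K$ is polylogarithmic in the size and weights of the network (Theorem 2).
- Consequently, $\Delta$ cannot separate two Gaussians unless their means differ by about $r/K$ in some coordinate, or their covariances by about $r^2/K^2$ in some entry (Corollary 3).
- Groups of 12 neurons do not share this limitation (Theorem 5). This yields a stretched-exponential size separation between two polynomial-time relaxations (Theorem 7).

**Implications for Certified Training.** Part of the accuracy lost in certified training is due to optimization (Jovanović et al., 2022). On our task, a small robust network exists and a linear program certifies it. Yet no optimizer can find a small, shallow network that a single-neuron relaxation certifies, because there is none. The reason is general: such networks cannot use a difference between classes that is spread over many weak correlations.

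The results are asymptotic. Our lower bound depends logarithmically on the weights and the certified margin, and becomes vacuous at depth of order $\log d/\log\log d$.

## 2 Background on Convex Relaxations

**Notation.** We write $t_+=\operatorname{ReLU}(t)$ and $B(c,r)=c+[-r,r]^d$. For vectors *and matrices*, $\|\cdot\|_1$ is the sum and $\|\cdot\|_\infty$ the maximum of the absolute values of the entries.

A network has nodes in layers $0,\dots,L+1$, where $L\ge1$. Layer $0$ holds the inputs $y_i=z_i$, and layer $L+1$ holds one output node $o$. Node $j$ lies in layer $\ell(j)$, and $i\prec j$ means $\ell(i)<\ell(j)$. The network computes

$$v_j=b_j+\sum_{i\prec j}w_{ji}y_i,\qquad y_j=(v_j)_+,\qquad h(z)=v_o .$$

### 2.1 Convex Relaxations in Neural Network Certification

Given a box $B$, a relaxation builds polytopes $P_0=B,P_1,\dots,P_L$, where $P_\ell$ constrains the values $y_j$ up to layer $\ell$. For $j$ in layer $\ell$, let $[l_j,u_j]$ be the range of $v_j$ on $P_{\ell-1}$. The analysis returns $[l_o,u_o]$.

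**Triangle ($\Delta$).** Let $\mathcal T[l,u]$ be the convex hull of the graph of ReLU over $[l,u]$. To obtain $P_\ell$ from $P_{\ell-1}$, add the constraint $(v_j,y_j)\in\mathcal T[l_j,u_j]$ for each $j$ in layer $\ell$. Note that all intermediate bounds are optimal for the relaxation. IBP, DeepPoly, and CROWN with any choice of slopes return intervals containing that of $\Delta$ (Salman et al., 2019), so our lower bounds apply to all of them.

**DeepPoly (DP).** If $l_j<0<u_j$, DP-0 keeps only the upper side of the triangle and $y_j\ge0$, while DP-1 keeps the upper side and $y_j\ge v_j$. Other neurons are treated exactly. Each variable has one lower and one upper constraint, so back-substitution computes the ranges $[l_j,u_j]$.

**Multi-Neuron ($\mathrm{MN}_k$).** For every set $J$ of at most $k$ neurons in layer $\ell$, require $(v_J,y_J)$ to lie in the convex hull of the graph of ReLU over the range of $v_J$ on $P_{\ell-1}$ (Singh et al., 2019a; Müller et al., 2022). Thus $\mathrm{MN}_1=\Delta$. For one hidden layer and fixed $k$, this is a linear program of polynomial size (Balas, 1998).

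### 2.2 Definitions

**Definition (Precise).** Following Baader et al. (2024), a relaxation *precisely expresses* $f$ if some network encodes $f$ and, for every box $B$ in the domain, its analysis returns $[\min_Bf,\max_Bf]$.

**Definition (Certified Accuracy).** An *$(L,N,W)$-network* has $L$ hidden layers, $N$ nodes in total, and weights $|w_{ji}|\le W$, where $W\ge1$. Biases are arbitrary. A relaxation *certifies* the label $+1$ at $c$ with radius $r$ if $l_o\ge 1/W$ on $B(c,r)$, and the label $-1$ if $u_o\le-1/W$. The *certified accuracy* on a distribution of pairs $(c,Y)$ is the probability that $Y$ is certified at $c$.

Smaller margins are covered by increasing $W$.

**Definition (Hadamard Task).** Let $n$ be a power of two and $d=2n$. Let $H$ be the $n\times n$ Walsh–Hadamard matrix, normalized to be orthogonal, so that its entries are $\pm n^{-1/2}$. The distribution $\mathcal D_n$ draws a uniform label $Y\in\{\pm1\}$ and an independent $x\sim\mathcal N(0,I_n)$, and sets
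$$c=(x,\;Y\cdot Hx)\in\mathbb R^d .$$

## 3 Related Work

**Expressivity with Single-Neuron Relaxations.** Baader et al. (2020) and Wang et al. (2022) prove universal approximation under IBP. The latter also show that constructing such networks is computationally hard. Mirman et al. (2022) and Baader et al. (2024) prove that exact bounds are impossible for IBP and $\Delta$, respectively. Their examples have dimension one and two, so at any fixed tolerance they are handled by networks of constant size.

**Expressivity with Multi-Neuron Relaxations.** The closest work is by Mao et al. (2026). They show that multi-neuron relaxations are incomplete, and that the optimal layerwise relaxation becomes complete after adding auxiliary neurons. We also use auxiliary neurons. Their separations from $\Delta$ concern exact bounds and the number of cells in a partition of the input. To our knowledge, no superpolynomial separation in network size was known for robust classification. General lower bounds for linear programs (Kothari et al., 2017) do not distinguish $\Delta$ from $\mathrm{MN}_{12}$, since both are small linear programs.

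**Forrelation and Gaussian Comparison.** Our task is a two-class version of the Forrelation distribution of Aaronson (2010). Raz & Tal (2019) showed that Forrelation fools functions whose second-order coefficients have small $\ell_1$-norm, and Bouland et al. (2026) prove a related statement for convex functions. Corollary 3 follows this strategy, using the standard Gaussian interpolation formula (e.g., Chatterjee, 2005). Our contribution is that a $\Delta$-certificate yields such a function.

**Other Tools.** We use zonotopes, familiar as outer approximations (Singh et al., 2018), as inner approximations. Controlling a Euclidean norm by planar linear constraints goes back to Ben-Tal & Nemirovski (2001). Theorem 1 combines the slicing of Baader et al. (2020) with the folding of Telgarsky (2016).

## 4 Convex Relaxations for Univariate Functions

Baader et al. (2024) showed that DeepPoly and $\Delta$ precisely express univariate CPWL functions that are monotone or convex. Neither restriction is needed. Intuitively, a thin horizontal slice of any CPWL function is a monotone function followed by a sequence of folds, and precision survives composition. The proof is in Appendix B.

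**Theorem 1 (Univariate Precision).** DP-0, DP-1 and $\Delta$ precisely express every CPWL function on a compact interval.

## 5 Convex Relaxations for Multivariate Functions

We first describe what $\Delta$ can certify, then show how groups of neurons go beyond it, and finally combine the two. The longer proofs are in Appendix A.

### 5.1 Triangle

**Theorem 2 (Smooth Surrogate).** Let $h$ be an $(L,N,W)$-network, let $0<r\le1$, and put
$$K=\big(16(L+4)\ln(4N^2W)\big)^{2L+2}.$$
There is a $C^2$ function $F:\mathbb R^d\to[0,1]$ such that:

1. $F(c)=1$ whenever $\Delta$ certifies $+1$ at $c$ with radius $r$, and $F(c)=0$ whenever it certifies $-1$;
2. $\|\nabla F\|_1\le K/r$ and $\|\nabla^2F\|_1\le K^2/r^2$ everywhere.

Intuitively, each triangle leaves room to round off the kink of its ReLU. The rounded neuron contributes a rank-one term to the Hessian. Up to a factor involving only $r$ and $K$, the entrywise norm of this term is bounded by the error that the triangle can pass on to the output. Since $\Delta$ chooses these errors independently, they add up in absolute value. The width of the output interval therefore pays for every entry of the Hessian.

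The difficulty is that the room in a triangle depends on $c$, and its true value need not be smooth. We construct smooth lower estimates of it which still account for cancellations between paths through the network.

**Corollary 3 (Gaussian Classes).** For two equally likely classes $\mathcal N(m_\pm,\Sigma_\pm)$, possibly degenerate, the $\Delta$-certified accuracy of an $(L,N,W)$-network at radius $r\le1$ is at most
$$\frac12+\frac{K}{2r}\|m_+-m_-\|_\infty+\frac{K^2}{4r^2}\|\Sigma_+-\Sigma_-\|_\infty .$$

*Proof.* By Theorem 2, the accuracy is at most $\frac12+\frac12(\mathbb E_+F-\mathbb E_-F)$. Take independent $X_\pm\sim\mathcal N(0,\Sigma_\pm)$ and set
$$Z_\theta=\theta m_++(1-\theta)m_-+\sqrt\theta X_++\sqrt{1-\theta}X_- .$$
For $0<\theta<1$, Gaussian integration by parts gives
$$\tfrac{d}{d\theta}\mathbb EF(Z_\theta)=\big\langle m_+-m_-,\mathbb E\nabla F(Z_\theta)\big\rangle+\tfrac12\big\langle\Sigma_+-\Sigma_-,\mathbb E\nabla^2F(Z_\theta)\big\rangle .$$
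Bound both terms entrywise and integrate over $\theta$. $\square$

### 5.2 Multi-Neuron Relaxations

Write $z=(x,x')$ and
$$p(z)=(Hx+x')/\sqrt2,\qquad q(z)=(Hx-x')/\sqrt2 .$$
On $\mathcal D_n$, we have $q=0$ for the positive class and $p=0$ for the negative class. We classify with
$$h(z)=\sum_i p_i(z)_+-\sum_i q_i(z)_+ . \tag{1}$$

This function is robust because $z\mapsto(p,q)$ is orthogonal: a perturbation can move any one coordinate by about $r\sqrt n$, but not many of them at once. To make this visible to a relaxation, we factor the map into *butterflies* $(a,b)\mapsto(a+b,a-b)/\sqrt2$ and attach neurons to all intermediate values. The following inequality links these neurons.

**Lemma 4 (Twelve Neurons).** For $a,b\in\mathbb R$ and $\tau\ge0$,
$$(|a+b|-2\tau)_++(|a-b|-2\tau)_+\le(|a|-\tau)_++(|a|-3\tau)_++(|b|-\tau)_++(|b|-3\tau)_+ .$$

*Proof.* By symmetry, assume $a\ge b\ge0$. The left side is then $0$, $(a-\tau)+(b-\tau)$, or $(a-\tau)+(a-3\tau)$. Each is at most the right side. $\square$

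Each of the six terms is a sum of two ReLUs. Integrating over $\tau$ will show that a butterfly increases the relaxed squared perturbation by a factor of at most $4/3$. Over $\log_2d$ rounds of butterflies, the perturbation thus grows by $d^{\frac12\log_2(4/3)}\le d^{0.208}$. Larger groups bring the factor arbitrarily close to $1$.

**Theorem 5 (Multi-Neuron Certification).** For all large $n$, there is a $(1,O(n^3),1)$-network encoding (1) whose $\mathrm{MN}_k$-certified accuracy on $\mathcal D_n$ is $1-e^{-\Omega(n)}$ in each of the following cases:

- (a) $k=12$ and $r=d^{-0.21}$;
- (b) $k\ge10^4/\gamma^2$ and $r=d^{-\gamma}/24$, for any $\gamma\in[1/\log_2d,\,1/4]$.

In particular, $k=O(\log^2d)$ suffices for $r=1/48$.

### 5.3 Separation

A different network shows that Corollary 3 has the right dependence on $r$.

**Theorem 6 (Triangle Certification).** For all large $n$, there is a $(1,O(n^4),O(1))$-network whose $\Delta$-certified accuracy on $\mathcal D_n$ at radius $n^{-1/4}/4$ is $1-e^{-\Omega(n)}$.

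We can now state and prove the main result.

**Theorem 7 (Exponential Separation).** On $\mathcal D_n$, the following hold as $n\to\infty$.

1. At radius $d^{-0.21}$, a $(1,O(n^3),1)$-network has $\mathrm{MN}_{12}$-certified accuracy $1-e^{-\Omega(n)}$.
2. At any radius in $[d^{-0.21},1]$, every $(L,N,W)$-network with $\Delta$-certified accuracy at least $0.51$ satisfies
$$4N^2W\ge\exp\left(\frac{n^{1/(50(L+1))}}{32(L+4)}\right).$$
3. Let $N,W\le n^{O(1)}$ and $L=o(\log n/\log\log n)$. For each fixed $\delta\in(0,1/4]$, the $\Delta$-certified accuracy at radius $d^{-1/4+\delta}$ is at most $1/2+o(1)$. The exponent $1/4$ is optimal.

*Proof.*

**First – Upper Bound.** Statement 1 is Theorem 5(a).

**Second – Covariances.** The two classes are centered Gaussians with covariances $\begin{pmatrix}I&\pm H^\top\\ \pm H&I\end{pmatrix}$. Hence $\|\Sigma_+-\Sigma_-\|_\infty=2/\sqrt n$, and Corollary 3 bounds the $\Delta$-certified accuracy by
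$$\frac12+\frac{K^2}{2r^2\sqrt n}. \tag{2}$$

**Third – Size.** If $r\ge d^{-0.21}$ and (2) is at least $0.51$, then $K^2\ge n^{0.08}/100$. Taking the root of order $4L+4$ and using $100^{1/8}<2$ gives statement 2.

**Fourth – Threshold.** Under the assumptions of statement 3, we have $K=n^{o(1)}$, so (2) equals $1/2+n^{-2\delta+o(1)}$. Optimality follows from Theorem 6. $\square$

## 6 Conclusion

In one dimension, DeepPoly and $\Delta$ are fully expressive. In high dimension, the single-neuron barrier survives approximation, retraining and a polynomial increase in size. At bounded depth, it can make the difference between almost perfect certified accuracy and chance.

Three questions remain open: whether the lower bound holds at arbitrary depth, whether its dependence on the weights can be removed, and whether fewer than 12 neurons already give a separation.

## A Deferred Proofs on Multivariate Functions

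### A.1 Smooth Surrogate (Theorem 2)

The network $z\mapsto h(rz)$ is again an $(L,N,W)$-network, and its analysis on $B(c/r,1)$ is that of $h$ on $B(c,r)$. We may therefore assume $r=1$. Put
$$G=4N^2W,\qquad \Lambda=(L+4)\ln G,\qquad \eta=\exp(-\Lambda),\qquad A=16\Lambda .$$
Then $K=A^{2L+2}$. Since $N\ge2$, we have $G\ge16$, $NW\le G/8$ and $\Lambda\ge2(L+4)$.

Let $\operatorname{sp}(t)=\ln(1+\exp t)$ and $s=\operatorname{sp}'$. Then $s'=s(1-s)$ and $\frac14\exp(-|t|)\le s'(t)\le\exp(-|t|)$.

**The smoothed network.** We define smooth functions of $c\in\mathbb R^d$, layer by layer. For an input node $i$, let $\bar y_i=c_i$ and $g_i=1$. For any other node $j$, and for $i\prec j$ in order of decreasing layer, let
$$\lambda_{ji}=w_{ji}+\sum_{i\prec m\prec j}w_{jm}s_m\lambda_{mi},\qquad
\nu_{ji}=\eta+\frac12\sum_{i\prec m\prec j}\mu_{jm}e_m\mu_{mi},\qquad
\mu_{ji}=\sqrt{\lambda_{ji}^2+\nu_{ji}^2}.$$
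Then let
$$R_j=\sum_{i\prec j}\mu_{ji}g_i,\qquad \sigma_j=2A^{-\ell(j)}R_j,\qquad \bar v_j=b_j+\sum_{i\prec j}w_{ji}\bar y_i,\qquad t_j=\bar v_j/\sigma_j,$$
$$\bar y_j=\sigma_j\operatorname{sp}(t_j),\qquad s_j=s(t_j),\qquad e_j=s'(t_j)+\eta,\qquad g_j=e_jR_j .$$

Here $\lambda_{ji}$ is the sensitivity of node $j$ to node $i$, and $\mu_{ji}$ is a smooth substitute for $|\lambda_{ji}|$. The number $g_i$ measures the error available at node $i$, and $R_j$ measures the resulting spread at node $j$. All of $\nu,\mu,R,\sigma,e,g$ are positive.

We use two properties of $\lambda$. First, suppose that $V_j=\sum_{i\prec j}w_{ji}U_i$, where $U_i=\pi_i$ at inputs and $U_m=s_mV_m+\pi_m$ at hidden nodes. Induction gives
$$V_j=\sum_{i\prec j}\lambda_{ji}\pi_i . \tag{3}$$
Second, $\lambda_{ji}$ is a sum over the paths from $i$ to $j$. As a polynomial in the slopes, it satisfies
$$\frac{\partial\lambda_{ji}}{\partial s_m}=\lambda_{jm}\lambda_{mi}\quad(i\prec m\prec j),\qquad
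\frac{\partial^2\lambda_{ji}}{\partial s_m\partial s_{m'}}=\lambda_{jm}\lambda_{mm'}\lambda_{m'i}\quad(i\prec m'\prec m\prec j). \tag{4}$$
Second derivatives within one layer vanish.

**Lemma 8 (Scales).** For $j$ in layer $\ell\ge1$, we have $g_j\le R_j\le G^\ell$ and
$$R_j/2-\eta NG^\ell\le\sum_{i\prec j}|\lambda_{ji}|g_i\le R_j .$$

*Proof.* The upper bound on the sum holds because $|\lambda_{ji}|\le\mu_{ji}$, and $g_j\le R_j$ because $e_j\le1$. Using $\mu_{ji}\le|\lambda_{ji}|+\nu_{ji}$ and $e_m\sum_{i\prec m}\mu_{mi}g_i=g_m$, we get
$$R_j\le\sum_{i\prec j}(|\lambda_{ji}|+\eta)g_i+R_j/2 . \tag{5}$$
By induction, $|\lambda_{ji}|\le(NW)^{\ell-\ell(i)}$ and $g_i\le G^{\ell(i)}$. Thus (5) gives
$$R_j\le4N\max_{i\prec j}(NW)^{\ell-\ell(i)}G^{\ell(i)}\le G^\ell .$$
It also gives the lower bound on the sum. $\square$

**The smoothed network lies almost inside the relaxation.** Fix $c$ and consider the $\Delta$-analysis on $B(c,1)$. Given a number $\xi_i$ for every node, define
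$$y_i^\xi=c_i+\xi_i\ \text{ at inputs},\qquad v_j^\xi=b_j+\sum_{i\prec j}w_{ji}y_i^\xi,\qquad y_j^\xi=\bar y_j+s_j(v_j^\xi-\bar v_j)+\xi_jg_j .$$
By (3),
$$v_j^\xi-\bar v_j=\sum_{i\prec j}\lambda_{ji}g_i\xi_i . \tag{6}$$
Put $\delta_\ell=\eta G^{\ell+2}/4$. Distances below are in the maximum norm.

**Lemma 9 (Inner Zonotope).**

- (a) If $0\le\ell\le L$ and $\|\xi\|_\infty\le A^{-\ell}$, then $y^\xi$, restricted to layers $0,\dots,\ell$, is within $4\delta_\ell$ of $P_\ell$.
- (b) For $j$ in layer $\ell\in\{1,\dots,L+1\}$, we have $l_j\le\bar v_j-4\Lambda\sigma_j+\delta_\ell$ and $u_j\ge\bar v_j+4\Lambda\sigma_j-\delta_\ell$.

*Proof.* Statement (a) is clear for $\ell=0$. Assume it for $\ell-1$, and let $j$ be in layer $\ell$.

*Step 1: Statement (b).* Choose $\xi_i=A^{-(\ell-1)}\operatorname{sign}\lambda_{ji}$ for $i\prec j$. By (6) and Lemma 8,
$$v_j^\xi-\bar v_j\ge A^{-(\ell-1)}R_j/2-\eta NG^\ell\ge4\Lambda\sigma_j-\delta_\ell/2 .$$
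Passing to a nearest point of $P_{\ell-1}$ changes $v_j$ by at most $4NW\delta_{\ell-1}\le\delta_\ell/2$. This bounds $u_j$, and $-\xi$ bounds $l_j$.

*Step 2: An ideal triangle.* Let $\ell\le L$ and $\|\xi\|_\infty\le A^{-\ell}$. We claim that $(v_j^\xi,y_j^\xi)$ is within vertical distance $3\eta\sigma_j$ of
$$\mathcal T^*=\mathcal T[\bar v_j-4\Lambda\sigma_j,\ \bar v_j+4\Lambda\sigma_j].$$
Divide both coordinates by $\sigma_j$, and write $t=t_j$ and $s=s_j$. By (6) and Lemma 8, the point becomes
$$(t',y')=(t+\alpha,\ \operatorname{sp}(t)+s\alpha+\zeta),\qquad|\alpha|\le\tfrac12,\quad|\zeta|\le\tfrac12\big(s(1-s)+\eta\big).$$

Since $\operatorname{sp}(t)=-\ln(1-s)\ge s$, we have $y'\ge-\eta$. Since $\operatorname{sp}(t)-t=-\ln s\ge1-s$, we have $y'-t'\ge-\eta$. Convexity gives $y'\le\operatorname{sp}(t')+|\zeta|$. Hence
$$-\eta\le y'-t'_+\le\exp(-|t'|)+\tfrac12\big(\exp(-|t|)+\eta\big).$$

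If $|t|\ge\Lambda$, the right side is at most $3\eta$, and the claim follows. If $|t|<\Lambda$, the right side is at most $2$, and the rescaled triangle contains $\mathcal T[-3\Lambda,3\Lambda]$. Over $t'$, this set extends from $t'_+$ to $t'_++(3\Lambda-|t'|)/2\ge t'_++2$. The claim follows again.

*Step 3: The actual triangle.* By (b), each point of the interval defining $\mathcal T^*$ is within $\delta_\ell$ of $[l_j,u_j]$. Taking convex combinations of points on the graph, each point of $\mathcal T^*$ is within $\delta_\ell$ of $\mathcal T[l_j,u_j]$. Also, $3\eta\sigma_j\le3\eta G^\ell\le\delta_\ell$. So some $(v^*,y^*)\in\mathcal T[l_j,u_j]$ satisfies
$$|v^*-v_j^\xi|\le\delta_\ell,\qquad|y^*-y_j^\xi|\le2\delta_\ell .$$

Take a point of $P_{\ell-1}$ within $4\delta_{\ell-1}$ of $y^\xi$, the same one for all $j$. Its value $v_j$ lies in $[l_j,u_j]$ and within $\delta_\ell$ of $v_j^\xi$, hence within $2\delta_\ell$ of $v^*$. The upper and lower boundaries of a triangle are 1-Lipschitz. We can therefore choose $y_j$ with $(v_j,y_j)\in\mathcal T[l_j,u_j]$ and $|y_j-y^*|\le2\delta_\ell$.

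Under $\Delta$, these choices can be made independently for all $j$ in the layer. This proves (a). $\square$

**Derivatives of the smoothed network.** Given a positive function $M$, call $f$ *$(\kappa,M)$-smooth* if $\|\nabla f\|_1\le\kappa M$ and $\|\nabla^2f\|_1\le\kappa^2M$ everywhere. Call a positive $f$ *$\kappa$-regular* if it is $(\kappa,f)$-smooth.

**Lemma 10 (Calculus).** Positive linear combinations of $\kappa$-regular functions are $\kappa$-regular. The product of a $\kappa$-regular and a $\kappa'$-regular function is $(\kappa+\kappa')$-regular. If $\nu$ is $\kappa$-regular and $\lambda$ is $(\kappa',\nu)$-smooth, then $\mu=\sqrt{\lambda^2+\nu^2}$ is $(\kappa+2\kappa')$-regular.

*Proof.* The first two claims follow from linearity, the product rule and $\|a\otimes b\|_1=\|a\|_1\|b\|_1$. For the third, we have
$$\nabla\mu=\frac{\lambda\nabla\lambda+\nu\nabla\nu}{\mu},\qquad
\nabla^2\mu=\frac{\lambda\nabla^2\lambda+\nu\nabla^2\nu}{\mu}+\frac{(\nu\nabla\lambda-\lambda\nabla\nu)^{\otimes2}}{\mu^3}.$$
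Thus $\|\nabla\mu\|_1\le(\kappa+\kappa')\mu$. With $\alpha=|\lambda|/\mu$ and $\beta=\nu/\mu$,
$$\|\nabla^2\mu\|_1/\mu\le\alpha\beta\kappa'^2+\beta^2\kappa^2+(\beta^2\kappa'+\alpha\beta\kappa)^2\le(\kappa+2\kappa')^2,$$
because the coefficient of $\kappa^2$ is $\beta^2(1+\alpha^2)=1-\alpha^4\le1$. $\square$

**Lemma 11 (Derivatives).** Let $j$ be in layer $\ell\ge1$ and put $\kappa=A^{2\ell-1}$. Then:

- (a) $R_j$ and all $\mu_{ji}$ are $\kappa$-regular;
- (b) $\|\nabla t_j\|_1\le\kappa(1+|t_j|)$ and $\|\nabla^2t_j\|_1\le3\kappa^2(1+|t_j|)$;
- (c) $s_j$ and $e_j$ are $(A\kappa,e_j)$-smooth;
- (d) $\pi_j=\nabla\bar y_j-s_j\nabla\bar v_j$ and $\Pi_j=\nabla^2\bar y_j-s_j\nabla^2\bar v_j$ satisfy $\|\pi_j\|_1\le A\kappa\,\sigma_je_j$ and $\|\Pi_j\|_1\le(A\kappa)^2\sigma_je_j$.

*Proof.* We use induction on $\ell$. Put $\kappa_0=A^{2\ell-2}$. For hidden $m\prec j$, the functions $\mu_{mi}$, $R_m$ and $e_m$ are $\kappa_0$-regular, and $s_m$ is $(\kappa_0,e_m)$-smooth. Hence $g_i$ is $2\kappa_0$-regular for all $i\prec j$.

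(a) By (4) and the definition of $\nu$,
$$\|\nabla\lambda_{ji}\|_1\le\kappa_0\sum_m\mu_{jm}e_m\mu_{mi}\le2\kappa_0\nu_{ji},$$
$$\|\nabla^2\lambda_{ji}\|_1\le2\kappa_0^2\nu_{ji}+2\kappa_0^2\sum_m\mu_{jm}e_m\sum_{i\prec m'\prec m}\mu_{mm'}e_{m'}\mu_{m'i}\le10\kappa_0^2\nu_{ji}.$$
In the last step, the inner sum is at most $2\nu_{mi}\le2\mu_{mi}$. So $\lambda_{ji}$ is $(4\kappa_0,\nu_{ji})$-smooth.

We show by induction on $D=\ell-\ell(i)$ that $\mu_{ji}$ is $10D\kappa_0$-regular. By Lemma 10, $\nu_{ji}$ is $(10(D-1)+2)\kappa_0$-regular, and passing to $\mu_{ji}$ adds $8\kappa_0$. It follows that $R_j$ is $(10\ell+2)\kappa_0$-regular. Since $10\ell+2\le A$, this proves (a).

(b) For a hidden node $m\prec j$, we have $\sigma_me_m=2A^{-\ell(m)}g_m$. So (d) for $m$ gives $\|\pi_m\|_1\le2A^{\ell-1}g_m$ and $\|\Pi_m\|_1\le2A^{3\ell-3}g_m$. The same bounds hold at inputs, with $\pi_i=\nabla c_i$ and $\Pi_i=0$. Applying (3) entrywise, and then Lemma 8,
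$$\|\nabla\bar v_j\|_1\le2A^{\ell-1}R_j=\kappa\sigma_j,\qquad\|\nabla^2\bar v_j\|_1\le2A^{3\ell-3}R_j\le\kappa^2\sigma_j .$$
We now drop the index $j$. Since $\sigma$ is $\kappa$-regular, (b) follows from
$$\sigma\nabla t=\nabla\bar v-t\nabla\sigma,\qquad\sigma\nabla^2t=\nabla^2\bar v-t\nabla^2\sigma-\nabla\sigma\otimes\nabla t-\nabla t\otimes\nabla\sigma .$$

(c) For $a\in\{1,2\}$, we have
$$(1+|t|)^as'(t)\le(3\Lambda)^ae_j . \tag{7}$$
This is clear for $|t|\le2\Lambda$. For larger $|t|$, the left side is at most $4\exp(-|t|/2)\le4\eta$.

Since $s''=s'(1-2s)$ and $s'''=s'(1-6s')$, both $\phi=s$ and $\phi=s'$ satisfy $|\phi'|,|\phi''|\le s'$. By (b) and (7),
$$\|\nabla\phi(t)\|_1\le3\Lambda\kappa e_j,\qquad\|\nabla^2\phi(t)\|_1\le4\kappa^2(1+|t|)^2s'(t)\le36\Lambda^2\kappa^2e_j .$$

(d) Let $E(t)=\operatorname{sp}(t)-ts(t)$. Differentiating $\bar y=\sigma\operatorname{sp}(t)$ gives
$$\pi=E(t)\nabla\sigma,\qquad\Pi=E(t)\nabla^2\sigma+\sigma s'(t)\,\nabla t\otimes\nabla t .$$
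The function $E$ is even, and equals $\ln(1+\exp(-t))+t(1-s(t))$. Hence
$$0\le E(t)\le(1+|t|)\exp(-|t|)\le4(1+|t|)s'(t)\le12\Lambda e_j .$$
Therefore $\|\pi\|_1\le12\Lambda\kappa\sigma e_j$ and $\|\Pi\|_1\le(12\Lambda+9\Lambda^2)\kappa^2\sigma e_j$. $\square$

**Proof of Theorem 2.** Let $\phi$ equal $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with $\phi'(x)=\frac{15}{16}(1-x^2)^2$ in between. It is $C^2$, with $|\phi'|\le1$ and $|\phi''|\le2$. Define
$$F=\phi\big(t_o/(4\Lambda)\big).$$

We have $\delta_{L+1}=1/(4G)\le1/W$. By Lemma 9(b), $l_o\ge1/W$ implies $t_o\ge4\Lambda$, and $u_o\le-1/W$ implies $t_o\le-4\Lambda$. This proves the first statement.

The derivatives of $F$ vanish unless $|t_o|\le4\Lambda$, and there $(1+|t_o|)/(4\Lambda)\le2$. Lemma 11(b) with $\kappa=A^{2L+1}$ gives $\|\nabla F\|_1\le2\kappa\le K$ and $\|\nabla^2F\|_1\le14\kappa^2\le K^2$. $\square$

### A.2 Multi-Neuron Certification (Theorem 5)

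**The network.** The fast Walsh–Hadamard transform computes $Hx$ in $\log_2n$ rounds of disjoint butterflies
$$(a,b)\mapsto(u,w)=(a+b,\ a-b)/\sqrt2 .$$
One more round pairs $Hx$ with $x'$ and produces $(p,q)$. This makes $\log_2d$ rounds of at most $n$ butterflies each. We call the $O(n\log n)$ linear forms that occur, including the inputs, *wires*. All have Euclidean norm $1$.

Let $\omega=1/n$, $T=4\lceil\sqrt n\rceil$ and $\Theta=\omega\mathbb Z\cap[-T,T]$. The hidden layer has a neuron
$$y_{a,\theta}=(a(z)-\theta)_+$$
for every wire $a$ and every $\theta\in\Theta$. The output is $\sum_iy_{p_i,0}-\sum_iy_{q_i,0}$, so all other neurons have output weight zero. There are $O(n^{5/2}\log n)$ nodes.

**Typical inputs.** We treat $Y=+1$; the other case exchanges $p$ and $q$. Here $q(c)=0$ and $p(c)\sim\mathcal N(0,2I_n)$, so $\mathbb E\,p_i(c)_+=1/\sqrt\pi>1/2$. By Gaussian concentration, with probability $1-e^{-\Omega(n)}$,
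$$\sum_ip_i(c)_+\ge n/2,\qquad1.2\sqrt n\le\|p(c)\|_2=\|c\|_2\le2\sqrt n . \tag{8}$$
Fix such a $c$ and let $B=B(c,r)$. Every wire takes values in $[-T,T]$ on $B$. Fix also an arbitrary point $(z,y)$ of the $\mathrm{MN}_k$-polytope.

A *hinge* on wire $a$ at $\theta$ is one of the functions $(a-\theta)_+$ and $(\theta-a)_+$. For $\theta\in\Theta$, both are linear in the input and output of the neuron $(a,\theta)$.

**Lemma 12 (Wire Distributions).** Let $k\ge3$. Every wire $a$ has a probability distribution on $\Theta$, with expectation $\mathbb E_a$, such that the following hold.

- (a) $\mathbb E_a(\,\cdot-\theta)_+=y_{a,\theta}$ for all $\theta\in\Theta$.
- (b) Let each $f_a$ be a constant plus a linear combination of hinges at grid points, with at most $k$ hinges over all wires. If $\sum_af_a(a(z'))\ge0$ for all $z'\in B$, then $\sum_a\mathbb E_af_a\ge0$.
- (c) The distribution of input $i$ is supported within distance $r+\omega$ of $c_i$.

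*Proof.* The piecewise linear interpolant of $f:\Theta\to\mathbb R$ has a unique expansion $f(-T)+\sum_{\theta<T}\alpha_\theta(\,\cdot-\theta)_+$ on $[-T,T]$. Define
$$\mathbb E_af=f(-T)+\sum_{\theta<T}\alpha_\theta y_{a,\theta}.$$
This functional is linear, and $\mathbb E_a1=1$. The neurons at $\pm T$ are stable, so $y_{a,T}=0$ and $y_{a,-T}=a(z)+T$. This gives (a) and shows that $\mathbb E_a$ maps the identity to $a(z)$.

In (b), the hypothesis is an affine inequality in the inputs and outputs of at most $k$ neurons. It holds on their graph, hence on its convex hull. Evaluating it at $(z,y)$ gives the conclusion.

The interpolant of the indicator of one grid point is nonnegative and uses at most three hinges. By (b), $\mathbb E_a$ assigns it a nonnegative value, so $\mathbb E_a$ comes from a probability distribution. The value is zero if the interpolant vanishes on $a(B)$, which gives (c). $\square$

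Define the relaxed squared perturbation of a wire by $V_a=\mathbb E_a(\,\cdot-a(c))^2$.

**Lemma 13 (Butterfly).** For every butterfly $(a,b)\mapsto(u,w)$, we have
$$V_u+V_w\le\Gamma\,(V_a+V_b+\beta),$$
where:

- (a) $\Gamma=4/3$ and $\beta=42\,\omega T$, if $k\ge12$;
- (b) $\Gamma=\exp(12\varepsilon)$ and $\beta=16\omega^2/\varepsilon^2$, if $0<\varepsilon\le1$ and $k\ge96/\varepsilon^2$.

*Proof.* Write $\tilde a=a-a(c)$, and likewise for the other wires.

(a) By Lemma 4, for each $\tau\ge0$ we have on $B$
$$\sum_{f\in\{u,w\}}(\sqrt2|\tilde f|-2\tau)_+\le\sum_{f\in\{a,b\}}\Big((|\tilde f|-\tau)_++(|\tilde f|-3\tau)_+\Big).$$
This involves four hinges with coefficient $\sqrt2$ and eight with coefficient $1$. Those located outside $[-T,T]$ vanish on that interval and can be dropped.

Moving the other hinges to their nearest grid points changes the difference of the two sides by at most $7\omega$. We move them, apply Lemma 12(b), and move them back. Thus the inequality holds for the expectations up to an error of $14\omega$.

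Integrating over $\tau\in[0,2T]$ gives
$$\tfrac12(V_u+V_w)\le\big(\tfrac12+\tfrac16\big)(V_a+V_b)+28\,\omega T .$$

(b) Let $\rho=1+\varepsilon$ and $M=\lceil\varepsilon^{-2}\rceil$. For each wire $f$, put $S_f(\theta)=(\theta-f(c))^2+\beta/2$.

Take $z'\in B$, and evaluate each $S_f$ at any grid point within $\omega$ of $f(z')$. The vectors $(\tilde a,\tilde b)$ and $(\tilde u,\tilde w)$ have the same Euclidean norm, and rounding moves each by at most $\sqrt2\omega$. Since $(X+2\sqrt2\omega)^2\le\rho X^2+\varepsilon\beta$ for all $X$, we obtain
$$S_u+S_w\le\rho\,(S_a+S_b). \tag{9}$$

We split (9) into inequalities that need few hinges. Let $\langle S\rangle$ be the largest integer power of $\rho$ not exceeding $S$. For each integer power $t$ of $\rho$, define
$$\psi_t(S)=\begin{cases}\langle S\rangle&t\le S<\rho^Mt,\\0&\text{otherwise,}\end{cases}\qquad
\chi_t(S)=\begin{cases}0&S<t/4,\\\rho^2\langle S\rangle+t&t/4\le S<\rho^Mt,\\2\rho^Mt&S\ge\rho^Mt.\end{cases}$$
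Then (9) implies
$$\psi_t(S_u)+\psi_t(S_w)\le\chi_t(S_a)+\chi_t(S_b). \tag{10}$$
This is clear if the left side is zero or if $\max(S_a,S_b)\ge\rho^Mt$. Otherwise $t\le S_u+S_w\le2(S_a+S_b)$, so we may assume $S_a\ge t/4$. Then $\chi_t(S_a)\ge\rho S_a+t$ and $\chi_t(S_b)\ge\rho S_b-t/2$, and (10) follows from (9).

Each of $\psi_t$ and $\chi_t$ has at most $M+\log_\rho4+2\le6/\varepsilon^2$ jumps. Each of the four terms of (10) therefore changes value at most $12/\varepsilon^2$ times along $\Theta$, and its interpolant has at most $24/\varepsilon^2$ hinges. An interpolant averages the values at neighboring grid points, so the four interpolants satisfy (10) on $B$. By Lemma 12(b), (10) holds for the expectations.

Finally, we sum over $t$. For every $S>0$,
$$\sum_t\psi_t(S)=M\langle S\rangle\ge MS/\rho,$$
$$\sum_t\chi_t(S)\le\rho^2S\Big(M+\frac3\varepsilon\Big)+\frac{4\rho S}\varepsilon+\frac{2\rho S}\varepsilon\le\rho^2M(1+9\varepsilon)S .$$
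In the second line, the middle case of $\chi_t$ occurs for at most $M+3/\varepsilon$ values of $t$, and the other two terms are geometric series. Hence
$$V_u+V_w+\beta\le\rho^3(1+9\varepsilon)(V_a+V_b+\beta),$$
and $\rho^3(1+9\varepsilon)\le\exp(12\varepsilon)$. $\square$

**Proof of Theorem 5.** By Lemma 12(c), the values $V_a$ of the inputs sum to at most $d(r+\omega)^2$. Applying Lemma 13 in every round gives
$$\sum_iV_{q_i}\le\Gamma^{\log_2d}\big(d(r+\omega)^2+n\beta\log_2d\big).$$
Since $q_i(c)=0$, Lemma 12(a) gives $y_{q_i,0}\le\sqrt{V_{q_i}}$. Moreover, $y_{p_i,0}\ge p_i(z)_+$ and $\|p(z)-p(c)\|_1\le\sqrt2\,nr$. By (8) and Cauchy–Schwarz, the output at $(z,y)$ is at least
$$n\Big(\tfrac12-\sqrt2\,r-d^{\frac12\log_2\Gamma}\big(\sqrt2(r+\omega)+\sqrt{\beta\log_2d}\,\big)\Big). \tag{11}$$

In case (a), $\frac12\log_2\Gamma<0.208$ and $\beta=O(n^{-1/2})$. So (11) equals $n(1/2-o(1))$.

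In case (b), take $\varepsilon=\gamma/9$. Then $96/\varepsilon^2\le k$, $\frac12\log_2\Gamma\le\gamma\le1/4$ and $\beta=O(n^{-2}\log^2n)$. So (11) is at least $n(1/2-\sqrt2/12-o(1))$, uniformly in $\gamma$.

In both cases, $l_o\ge n/4\ge1$ for large $n$. $\square$

### A.3 Triangle Certification (Theorem 6)

Keep the grid $\Theta$ from Appendix A.2. The interpolant of the square function is
$$Q(t)=T^2+(\omega-2T)(t+T)_++2\omega\sum_{\theta\in\Theta,\,|\theta|<T}(t-\theta)_+ ,$$
and $0\le Q(t)-t^2\le\omega^2/4$ on $[-T,T]$. Consider the network
$$h(x,x')=\frac14\sum_{i,j}H_{ij}\big(Q(x_i'+x_j)-Q(x_i'-x_j)\big).$$
It has $O(n^{7/2})$ nodes and bounded weights.

Let $r=n^{-1/4}/4$ and $Y=+1$, and assume (8). On $B(c,r)$, each argument of $Q$ ranges over an interval of length $4r$ inside $[-T,T]$. So each copy of $Q$ has at most $4r/\omega+1$ unstable neurons, and their triangles have height at most $r$. Its relaxed value exceeds the true square by a number between $0$ and
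$$8r^2+2\omega r+\omega^2/4\le11r^2 .$$
The relaxed output is therefore within $\frac{11}4n^{3/2}r^2=\frac{11}{64}n$ of $x'^\top Hx$.

On the box, for large $n$,
$$x'^\top Hx=\tfrac12\big(\|p\|_2^2-\|q\|_2^2\big)\ge\tfrac n2\big((1.2-\sqrt2r)^2-2r^2\big)\ge\tfrac n2 .$$
Hence $l_o\ge n/4$. The case $Y=-1$ is symmetric. $\square$

## B Deferred Proofs on Univariate Functions

**Proof of Theorem 1.** It suffices to treat DP-0. The $\Delta$-analysis is at least as precise. Replacing every $v_+$ by $v+(-v)_+$ gives a network whose DP-1 analysis equals the original DP-0 analysis (Baader et al., 2024).

Call a univariate function *good* if DP-0 expresses it precisely. Affine functions and ReLU are good. So is $|x|=x_++(-x)_+$: on an interval with $0$ in its interior, the lower bound is $0$ and the upper bound is the chord of $|x|$. We use two closure rules.

*Composition.* If $f$ and $g$ are good, so is $g\circ f$. The relaxed output of the network for $f$ ranges exactly over the interval $f(B)$. By induction over layers, the neurons of $g$ then receive the same bounds as in the analysis of $g$ on $f(B)$.

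*Aligned sums.* If good functions $f_1,\dots,f_m$ are nondecreasing functions of one common continuous function, then their sum is good. On each interval, they have a common minimizer and a common maximizer, so their bounds add up to the exact bounds.

A ramp between two constants is a composition of ReLUs and affine maps. By the second rule, all nondecreasing CPWL functions are good.

The sawtooth $\operatorname{dist}(\,\cdot\,,2\mathbb Z)$ is good on $[0,2^m]$ for every $m$. Indeed, it is obtained by applying the folds $x\mapsto2^j-|x-2^j|$ for $j=m-1,\dots,0$.

Now let $f$ be CPWL on $[x_0,x_1]$. Let $t_0<\dots<t_m$ be its values at the breakpoints and endpoints. Then
$$f=t_0+\sum_{i=1}^m(t_i-t_{i-1})f_i,\qquad f_i=\min\Big(1,\frac{(f-t_{i-1})_+}{t_i-t_{i-1}}\Big).$$
No breakpoint or endpoint has a value strictly between $t_{i-1}$ and $t_i$. Thus $f_i$ consists of constant pieces at heights $0$ and $1$, and of linear pieces joining these heights.

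Let $U_i(x)$ be $f_i(x_0)$ plus the total variation of $f_i$ on $[x_0,x]$. Then $U_i$ is a nondecreasing CPWL function, and $f_i=\operatorname{dist}(U_i,2\mathbb Z)$. By composition, $f_i$ is good. Each $f_i$ is a nondecreasing function of $f$, so the sum is aligned and $f$ is good. $\square$
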